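\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\cP{\mathcal P}
\def\cG{\mathcal G}
\def\cR{\mathcal R}
\def\cL{\mathcal L}
\def\cX{\mathcal X}
\def\mi{\mu_{\min}}
\def\ma{\mu_{\max}}
\begin{document}
\sloppy

\title{\bf A classification rate that depends on the density bounds:
smooth regression function, smooth boundary and unlabeled data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classification on a cube when the regression function is
$\beta$-H\"older with $\beta>1$, the decision boundary is the graph of a
smoother function, and the margin condition holds with exponent one and a
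large enough constant. The density of the features is only known to lie
between two positive bounds. For $n$ labeled observations, $n$ large, and any
number of unlabeled ones, we find the minimax excess risk up to logarithmic
factors. We also find, up to a constant, how many feature vectors are needed
to reach the rate available when the density is known. In high enough
dimension and without unlabeled data, the rate is not a power of $n$ times a
power of $\log n$. It contains a factor $\exp(-K\sqrt{\log n})$, and we
compute $K$, which depends on the ratio of the two density bounds. For affine
boundaries the same rate governs the estimation of the coefficients in
Manski's binary choice model.
\end{abstract}

\noindent{\bf Short title.} Rates That Depend on the Density Bounds

\section{Introduction}

In binary classification one observes $n$ independent copies of a pair $(X,Y)$
with law $P$ on $\mathbb R^d\times\{0,1\}$ and has to predict the label of a
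new feature vector. Write $\eta(x)=P(Y=1|X=x)$, $R(f)=P(Y\ne f(X))$ and
$f^*=\one_{\{\eta\ge1/2\}}$. A classifier $\hat f$ is judged by its excess risk
$$\mathcal E(\hat f)=\E R(\hat f)-R(f^*).$$

Fast rates for the excess risk rest on two kinds of hypotheses. The {\it
margin assumption} bounds the probability that $\eta(X)$ is within $t$ of $1/2$
by $C_0t^\alpha$. This paper treats $\alpha=1$. This is the exponent of a
regression function that crosses $1/2$ with nonzero gradient, and no larger
exponent is possible for a smooth function that crosses $1/2$ where the density
is bounded below [Audibert and Tsybakov (2005), Proposition 3.4].

The {\it complexity assumption} has two forms, which Audibert and Tsybakov
(2005) call (CAR) and (CAD). The first concerns the regression function.
Suppose that $\eta$ is $\beta$-H\"older and that the density $\mu$ of $X$
satisfies the strong density assumption, $\mi\le\mu\le\ma$ on a regular
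support. They show that a locally polynomial plug-in rule then has the rate
\begin{equation}\label{car}
n^{-2\beta/(2\beta+d)}.
\end{equation}
The second form concerns the decision set. If its boundary is $\gamma$-H\"older
and $\rho=(d-1)/\gamma<1$, empirical risk minimization has the rate
\begin{equation}\label{cad}
n^{-2/(3+\rho)}
\end{equation}
[Mammen and Tsybakov (1999), Tsybakov (2004)]. The marginal law plays a minor
part in both results. It needs no smoothness, and $\mi,\ma$ affect only
constant factors.

Audibert and Tsybakov stress that neither form implies the other, and that the
real issue is which one to impose. We ask what can be achieved when both hold,
under their assumption on the density. For $\gamma>\beta>1$ the rate is faster
than both \eqref{car} and \eqref{cad}. Our main finding is that the marginal
law now enters the rate itself. If $d>(2+\rho)\beta+1$, the minimax excess risk is
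\begin{equation}\label{sup}
n^{-\frac{2(d+\beta-1)}{d(3+\rho)}}\,\exp\big(-K\sqrt{\log n}\big)\,(\log n)^{O(1)},
\end{equation}
where
\begin{equation}\label{tau}
K=\frac{4}{d(3+\rho)}\sqrt{\frac{2\tau(\beta-1)\{d-1-(2+\rho)\beta\}}{3+\rho}},
\qquad \tau=\log\frac{\sqrt{\ma}+\sqrt{\mi}}{\sqrt{\ma}-\sqrt{\mi}}.
\end{equation}
Any change of the ratio $\ma/\mi$ thus changes the minimax risk by more than
every power of $\log n$. Formula \eqref{sup} is one end of a result that covers
every number of unlabeled observations. They improve the rate polynomially
until there are about $n^{d/((2+\rho)\beta+1)}$ of them, and after that they
bring only a constant factor. No cluster assumption links $\mu$ to $\eta$, in
contrast with Rigollet (2007) or Singh, Nowak and Zhu (2008).

For affine boundaries the model is that of Manski (1975). The maximum score
estimator of its coefficients has the rate $n^{-1/3}$ [Kim and Pollard (1990)].
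Horowitz (1992, 1993) obtained the optimal rate $n^{-\beta/(2\beta+1)}$ under
conditions that include smoothness of the design; see Feng, Ning and Zhao
(2019) for a sparse version. Gao and Xu (2020) insert a regression estimator
into the score. For a uniform design they recover Horowitz's rate in low
dimension and get slower rates in high dimension. Our rate for a known marginal
is the natural extension of Horowitz's to curved boundaries. The substance of
this paper is the regime in which that rate cannot be attained.

Rough designs are known to complicate the estimation of functionals [Robins,
Li, Tchetgen and van der Vaart (2008)]. The closest work in method is that of
Aronow and Lopatto (2026) on variance estimation, whose lower bound uses local
priors in a Poissonized experiment. As we recall it, that line of work also
contains polynomial approximation of reciprocals, priors generated by signed
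local updates, and corrections of the form $\exp(-c\sqrt{\log n})$. We claim no
priority for these devices, and we prove the versions that we need. The pairing
of polynomial approximation with moment matching goes back to Lepski,
Nemirovski and Spokoiny (1999); see also Wu and Yang (2019). A difficulty
specific to our problem is that a shift of the boundary has to be hidden at all
distances from it at once, by perturbations that leave the zero set of
$\eta-1/2$ unchanged.

\section{Notation and definitions}

Let $d\ge2$ and $\cX=[0,1]^{d-1}\times[-1/2,1/2]$. Points are written
$x=(u,v)$ with $v$ the last coordinate. The {\it column} over
$Q\subset[0,1]^{d-1}$ is $Q\times[-1/2,1/2]$. We write $|A|$ for the Lebesgue
measure of a set $A$, and $F=2\eta-1$.

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The
class $\Sigma(\beta,L)$ consists of the functions on a cube whose partial
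derivatives of order at most $\lfloor\beta\rfloor$ are bounded by $L$, those of
order $\lfloor\beta\rfloor$ being H\"older with exponent
$\beta-\lfloor\beta\rfloor$ and constant $L$. By $\Sigma(\infty,L)$ we mean the
affine functions.

\begin{defn}\label{class}
Fix $1<\beta<\gamma\le\infty$, $L>0$, $C_0>0$ and $0<\mi<1<\ma$. The class
$\cP$ consists of the laws on $\cX\times\{0,1\}$ such that
\begin{enumerate}
\item[(i)] $X$ has a density $\mu$ with $\mi\le\mu\le\ma$ on $\cX$;
\item[(ii)] $F\in\Sigma(\beta,L)$;
\item[(iii)] $F(u,v)(v-g^*(u))\ge0$ on $\cX$ for some $g^*\in\Sigma(\gamma,L)$
with $|g^*|\le1/4$;
\item[(iv)] $P(|\eta(X)-1/2|\le t)\le C_0t$ for all $t>0$.
\end{enumerate}
\end{defn}

We observe $m\ge n$ independent feature vectors, of which the first $n$ come
with their labels. The value $m=\infty$ means that $\mu$ is known. Set
$$\cR_{n,m}=\inf_{\hat f}\sup_{P\in\cP}\mathcal E(\hat f),$$
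where randomized classifiers are allowed. With $\rho=(d-1)/\gamma$ and $\tau$
as in \eqref{tau}, define
$$s=\beta-1,\qquad p=2+\rho,\qquad m_*=n^{\frac d{p\beta+1}},\qquad
\Lambda=\max\Big(0,\log\frac{m_*}m\Big),$$
$$\Delta=\frac{2(p\beta+1)}{d(p+1)}\,\Lambda,\qquad \Theta=2\sqrt{\tau s\Delta/d},$$
\begin{equation}\label{psi}
\psi_{n,m}=n^{-\frac\beta{p\beta+1}}\exp\Big(\frac{s\Lambda/d-\Theta}{p+1}\Big).
\end{equation}

The following computation serves in both bounds. For $m<m_*$ and $G\ge1$, let
$\delta$ and $h$ solve
\begin{equation}\label{bal}
n\delta^ph=1,\qquad h=G\delta m^{s/d}.
\end{equation}
Then
\begin{equation}\label{ids}
\delta=\psi_{n,m}\Big(\frac{e^\Theta}G\Big)^{\frac1{p+1}},\qquad
\frac{m^{-\beta/d}}\delta=e^{\Delta/2}G^{\frac1{p+1}},\qquad
\frac{m^{-1/d}}h=e^{\Delta/2}G^{-\frac p{p+1}}.
\end{equation}

The letters $c,C$ denote positive constants that depend only on $d$ and the
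parameters of Definition \ref{class}, and may change at each appearance. The
symbols $\asymp$ and $O(\cdot)$ hide such constants. We always assume that $n$
exceeds such a constant.

\section{Fast rates under both complexity assumptions}

We begin by reducing classification to local comparisons of boundaries. The
selection rule is in the spirit of Birg\'e (2006).

Given a small $\delta>0$, divide $[0,1]^{d-1}$ into equal cubes $Q$ of side
$\asymp\delta^{1/\gamma}$, so that $|Q|\asymp\delta^\rho$. For $\gamma=\infty$
use a single cube. Let $\|\cdot\|$ be the sup norm on $Q$. Let $\cG_Q$ be a
maximal $\delta$-separated set of polynomials of degree at most
$\lfloor\gamma\rfloor$ (at most 1 if $\gamma=\infty$) with $\|g\|\le1/3$. It
contains an element $g^\circ$ with $\|g^\circ-g^*\|\le C\delta$. By (iii),
$$L_Q(g)=\int_Q\int_{g^*(u)}^{g(u)}F(u,v)\,dv\,du$$
is the integral of $|F|$ between the graphs of $g$ and $g^*$. Given statistics
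$T_Q(g,g')=-T_Q(g',g)$, let $\hat g_Q$ minimize
$$D_Q(g)=\max_{g'\in\cG_Q}\frac{T_Q(g,g')}{\|g-g'\|+\delta}$$
over $\cG_Q$, and put $\hat f(u,v)=\one_{\{v\ge\hat g_Q(u)\}}$ for $u\in Q$.

\begin{thm}\label{tests}
Let $P\in\cP$. Suppose that for each $Q$ there is a random variable
$\xi_Q\ge1$ with $\E\xi_Q^4\le C$ such that, for all $g\in\cG_Q$,
\begin{equation}\label{test}
T_Q(g,g^\circ)\ge cL_Q(g)-\xi_Q\,\delta|Q|\,(\|g-g^\circ\|+\delta).
\end{equation}
Then $\mathcal E(\hat f)\le C\delta^2$.
\end{thm}

\begin{proof}
Antisymmetry and \eqref{test} give $D_Q(\hat g_Q)\le D_Q(g^\circ)\le\xi_Q\delta|Q|$.
Apply \eqref{test} to $\hat g_Q$ and use the equivalence of norms on
polynomials. For some constant $C'$,
$$L_Q(\hat g_Q)\le C'\xi_Q\delta\Big(\int_Q|\hat g_Q-g^*|+\delta|Q|\Big).$$
Let $a_Q(t)$ be the measure of the set $\{|F|\le t\}$ in the column over $Q$.
Then $\int_Q|\hat g_Q-g^*|\le L_Q(\hat g_Q)/t+a_Q(t)$. The choice
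$t=2C'\xi_Q\delta$ yields
$$L_Q(\hat g_Q)\le2C'\xi_Q\delta\,\{a_Q(2C'\xi_Q\delta)+\delta|Q|\}.$$
By (i) and (iv), $\sum_Qa_Q(t)\le Ct$. Splitting according to
$2^k\le\xi_Q<2^{k+1}$, we get
$$\mathcal E(\hat f)\le\ma\sum_Q\E L_Q(\hat g_Q)
\le C\sum_{k\ge0}2^{-4k}(2^k\delta)^2\le C\delta^2.\qedhere$$
\end{proof}

Suitable statistics $T_Q$ lead to the following bound.

\begin{thm}\label{upper}
For every $n\le m\le\infty$ there is a classifier of the above form with
$$\sup_{P\in\cP}\mathcal E(\hat f)\le C(1+\Lambda)^C\psi_{n,m}^2 .$$
\end{thm}

\begin{proof} See Section \ref{pfup}. \end{proof}

Here is an informal account of \eqref{psi}. To compare two close boundaries we
use the observations in a strip of width $h$ around them. The noise is small
enough if $n\delta^2h|Q|\ge1$, which is the first equation in \eqref{bal}. Each
observation has to be transported to the boundary by an estimate of
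$\partial F/\partial v$. A polynomial fit at the spacing $m^{-1/d}$ of the
design has bias $m^{-s/d}$ for this derivative, which gives the second equation
with $G=1$.

The estimate is multiplied by the small number $h$, so its variance may be
inflated by a factor of about $e^\Delta$ at no cost. We spend this factor on
boxes that hold only $e^{-r}$ points on average. An unbiased statistic of
degree $M$ on such a box has variance about $e^{rM}$, so we can afford
$M=\Delta/r$. With degree $M$, the unknown Gram matrix can be inverted up to a
relative error $e^{-\tau M}$. The gain in bias is therefore the exponential of
$\min_r(sr/d+\tau\Delta/r)=\Theta$.

\begin{rem}
The classifier uses $\beta$, $\gamma$, $\mi$ and $\ma$. We do not study
adaptation to these parameters.
\end{rem}

\section{Optimal rates and the value of unlabeled data}

The next theorem shows that the power of $n$, the power of $m$ and the constant
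in $\Theta$ are all exact.

\begin{thm}\label{lower}
Suppose that $C_0$ exceeds a constant that depends only on $d,\beta,\gamma,L$
and $\ma$. Then, for every $n\le m\le\infty$,
$$\cR_{n,m}\ge c(1+\Lambda)^{-C}\psi_{n,m}^2 .$$
\end{thm}

\begin{proof} See Section \ref{pflow}. \end{proof}

Since $\Lambda\le C\log n$, the two bounds differ by at most a power of
$\log n$. We do not determine that power.

\begin{cor}
Let $C_0$ be as in Theorem \ref{lower}.
\begin{enumerate}
\item[(a)] $\cR_{n,\infty}\asymp n^{-2\beta/(p\beta+1)}$. Along a sequence
$m=m(n)\ge n$, the ratio $\cR_{n,m}/\cR_{n,\infty}$ stays bounded if and only
if $m_*/m$ stays bounded.
\item[(b)] If $d\le p\beta+1$, then $\cR_{n,n}\asymp\cR_{n,\infty}$. If
$d>p\beta+1$, then $\cR_{n,n}$ is given by \eqref{sup}.
\item[(c)] If $\gamma=\infty$, the minimax mean squared error for the
coefficients of $g^*$ obeys the bounds of Theorems \ref{upper} and \ref{lower}.
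\end{enumerate}
\end{cor}

\begin{proof}
Parts (a) and (b) follow by substitution in \eqref{psi}. For (c), the rule with
affine boundary $g$ has excess risk at most $C\|g-g^*\|^2$, because $F$ is
Lipschitz and vanishes on the graph of $g^*$. This transfers the lower bound.
If $\|g\|\le1/3$, then by (iv) its excess risk is at least
$c(\int|g-g^*|)^2\ge c\|g-g^*\|^2$. This transfers the upper bound, since the
classifier of Theorem \ref{upper} has such a boundary.
\end{proof}

For example, take $d=6$, $\beta=2$ and an affine boundary. The rates
\eqref{car} and \eqref{cad} are $n^{-2/5}$ and $n^{-2/3}$. The minimax rate is
$n^{-7/9}\exp(-K\sqrt{\log n})$ up to logarithms. It becomes $n^{-4/5}$ when the
number of feature vectors is at least of order $n^{6/5}$, and only then.

\section{Approximation and positivity lemmas}

The constant $\tau$ enters the upper bound through the first lemma and the
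lower bound through the second.

\begin{lem}\label{recip}
Fix a matrix size. For each $M\ge0$ there is a polynomial $R_M$ in the entries
of two symmetric matrices $\Gamma_1,\Gamma_2$, of degree at most $M$ and with
coefficients of absolute sum at most $C^{M+1}$, such that
$$|R_M(\Gamma_1,\Gamma_2)\det\Gamma_1\det\Gamma_2-1|\le C(M+1)^Ce^{-\tau M}$$
whenever both spectra lie in $[\mi,\ma]$.
\end{lem}

\begin{proof}
The matrix $\Gamma_i^\circ=\{(\ma+\mi)I-2\Gamma_i\}/(\ma-\mi)$ has its spectrum
in $[-1,1]$. Put
$$q(z)=\prod_{i=1}^2\det(I-2z\Gamma_i^\circ+z^2I)^{-1}=\sum_{k\ge0}q_kz^k.$$
At $z=e^{-\tau}$ the matrix in parentheses equals
$4\Gamma_i/(\sqrt\ma+\sqrt\mi)^2$. Thus
$1/(\det\Gamma_1\det\Gamma_2)$ is a known constant times $q(e^{-\tau})$.

The polynomial $1/q$ has constant term 1, and each matrix entry in it comes
with a factor $z$. The geometric series shows that $q_k$ is a polynomial of
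degree at most $k$ in the entries, with coefficients of absolute sum at most
$C^k$. Next, $|1-2z\cos t+z^2|\ge(1-|z|)^2$ in the unit disc. Cauchy's estimate
on the circle $|z|=1-1/(k+2)$ therefore gives $|q_k|\le C(k+1)^C$. It remains
to truncate the series for $q(e^{-\tau})$ at $k=M$.
\end{proof}

\begin{lem}\label{quad}
Let $M$ be large and $0\le k\le M$. On polynomials $q$ of degree at most $M$,
each functional below is the integral against a finitely supported signed
measure on the stated interval, with the stated bound on its total variation.
$$\begin{array}{llll}
\pi_0:&q(0),&[\mi+2/M,\ \ma-2/M],&Ce^{\tau M};\\
\pi_1:&q'(0),&\{|y|\le1/(3\ma M)\},&CM^3;\\
\pi_{2,k}:&\sum_{i\le k}q^{(i)}(0)/i!,&\{|y|\le1/(3\ma M)\},&(CM^3)^{k+1};\\
\pi_3:&q'(0),&[0,1],&2M^2.
\end{array}$$
The measure $\pi_1$ can be taken odd.
\end{lem}

\begin{proof}
By the Hahn--Banach and Carath\'eodory theorems, it suffices to bound the norms
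of the functionals with respect to the sup norm. For $0<a<b$, the extremal
property of Chebyshev polynomials gives
$$|q(0)|\le\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^M\sup_{[a,b]}|q|.$$
For our interval the base is $e^{\tau+O(1/M)}$. The other bounds follow by
iterating Markov's inequality $\sup|q'|\le2M^2(b-a)^{-1}\sup|q|$ on an interval
$[a,b]$. The odd part of $\pi_1$ represents the same functional.
\end{proof}

The last lemma shows that small signed local updates generate a path of true
probability measures. The smallness required does not depend on the number of
sites. The proof uses heaps [Cartier and Foata (1969), Viennot (1986)] and the
standard induction for polymer systems [cf. Gruber and Kunz (1971)].

\begin{lem}\label{flow}
Consider a finite graph with degrees at most $D$. Each vertex $U$ has its own
finite set $\Omega_U$ of letters, with real weights such that
$$\sum_{\omega\in\Omega_U}\nu(\omega)=0,\qquad
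\sum_{\omega\in\Omega_U}|\nu(\omega)|\le\varepsilon.$$
Each letter acts on a nonempty set of states by a map $\Phi_\omega$, and maps
at distinct nonadjacent vertices commute. If $\varepsilon\le\varepsilon(D)$,
there are discrete probability measures $\Pi_\theta$, $|\theta|\le1$, on the
states, continuously differentiable in total variation, such that
$$\frac d{d\theta}\Pi_\theta=\sum_\omega\nu(\omega)\,\Pi_\theta\circ\Phi_\omega^{-1}.$$
\end{lem}

\begin{proof}
In this proof $|\cdot|$ applied to a word or a set denotes its size. Discard
the letters of weight zero. A {\it heap} is a word, taken up to exchanges of
consecutive letters from distinct nonadjacent vertices. The occurrences of
letters in a heap are partially ordered: put one below a later one if their
vertices are equal or adjacent, and take the transitive closure. The Hasse
diagram has degrees at most $2(D+1)$.

Let $r=2^{-D-2}$ and $b_0(w)=\prod_{\omega\in w}r|\nu(\omega)|/\varepsilon$.
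We check that $b_0$ is summable over heaps. Remove the minimal occurrences
repeatedly, which splits a heap into layers. The vertices of each layer form a
subset of the closed neighborhood of the previous layer. If the graph has $N$
vertices, there are thus at most $2^N2^{(D+1)k}$ vertex patterns of size $k$.
Each pattern has $b_0$-mass at most $r^k$, which proves summability.

Let $\mathcal N$ be the bounded operator on $\ell^1$ that sends the unit mass
at $w$ to the sum of the masses $\nu(\omega)$ at $w\omega$. Put
$b_\theta=e^{\theta\mathcal N}b_0$. The total mass of $b_\theta$ is constant,
because the weights sum to zero. If $b_\theta\ge0$, we can normalize it and let
the heaps act on a fixed state, and the lemma follows.

The factorizations $w=w'\omega_1\cdots\omega_k$ correspond bijectively to the
upper sets $S$ of size $k$ in $w$, together with a linear extension of $S$. If
$e(S)$ is the number of these extensions,
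$$\frac{b_\theta(w)}{b_0(w)}=\sum_{S\text{ upper}}z(S),\qquad
z(S)=\frac{e(S)}{|S|!}\prod_{\omega\in S}
\frac{\theta\varepsilon\,{\rm sign}\,\nu(\omega)}r.$$
We have $|z(S)|\le(\varepsilon/r)^{|S|}$, and $z$ is multiplicative over the
connected components of $S$ in the Hasse diagram. Disjoint upper sets are never
adjacent. So upper sets correspond to families of pairwise disjoint, nonempty,
connected upper sets.

For any $B\subset w$, let $Z(B)$ be the sum of $\prod z(S)$ over the families
contained in $B$. For $a\in B$,
$$Z(B)=Z(B\setminus a)+\sum_{a\in S\subset B}z(S)Z(B\setminus S),$$
where $S$ runs over connected upper sets. At most $C(D)^k$ connected sets of
size $k$ contain $a$. Hence $\sum_{S\ni a}|z(S)|2^{|S|-1}\le1/2$ for small
$\varepsilon$. We claim that $Z(B)\ge Z(B\setminus a)/2>0$. Indeed, by
induction on $|B|$ we have $0<Z(B\setminus S)\le2^{|S|-1}Z(B\setminus a)$, and
the last display gives the claim. Thus $b_\theta(w)=b_0(w)Z(w)>0$.
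\end{proof}

\section{Proofs}

For an observed point $X_i=(u_i,v_i)$, put $Z_i=2Y_i-1$ if it is labeled and
$Z_i=0$ otherwise. In each proof we choose a large constant $C_1$ and then a
large constant $\Lambda_0$. In the arguments for $\Lambda>\Lambda_0$, the
constants $c,C$ do not depend on these two choices.

\subsection{Proof of Theorem \ref{upper}}\label{pfup}

{\it Step 1: parameters.} A known density can be simulated, so let $m<\infty$.
There are three cases.
\begin{itemize}
\item If $\Lambda=0$, take $\delta=\psi_{n,m}$, $h=\delta^{1/\beta}\ge m^{-1/d}$
and $J=0$.
\item If $0<\Lambda\le\Lambda_0$, use \eqref{bal} with $G=1$, and take $J=0$.
\item If $\Lambda>\Lambda_0$, use \eqref{bal} with $G=e^\Theta\Delta^{-C_1}>1$,
and take $J=\lceil s^{-1}\log_2G\rceil\le C\sqrt\Delta$.
\end{itemize}
By \eqref{ids} it suffices to prove $\mathcal E(\hat f)\le C\delta^2$. Let
$\ell_0\asymp\max(h,m^{-1/d})$ and $\ell_j=2^{-j}\ell_0$. In all cases $h\to0$
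as $n\to\infty$, uniformly in $m$, and
\begin{equation}\label{rel}
nh|Q|\asymp\delta^{-2},\qquad \delta\le h\le C\ell_J,\qquad h\ell_J^s\le C\delta.
\end{equation}
Divide each column into congruent {\it cells} with a cubic base, height
$\ell_0$ and volume $\asymp1/m$. This is possible because
$1/(m\ell_0)\le C/(nh)\le C|Q|$. The cells have diameter $O(\ell_0)$ because
$m\ell_0^d\ge c$.

By drawing Poisson sample sizes we can extract from the data two independent
Poisson processes, called main and auxiliary. Each has intensity $m'\mu$, and
its points are labeled independently with probability $n'/m'$, where
$n'\asymp n$ and $m'\asymp m$. (If $m<2n$, use only the labeled points.) The
extraction fails with probability at most $Ce^{-cn}$, which is negligible since
$\delta\ge n^{-1/2}$. Only the orders of $n'$ and $m'$ matter, and we drop the
primes.

\medskip
{\it Step 2: transport to the boundary.}

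\begin{lem}\label{transport}
For each $x=(u,v)$ with $|v|\le2/5$ there are a random number $\hat D_x$ and a
random polynomial $\hat P_x(t)$ of degree at most $\lfloor\beta\rfloor$,
computed from the auxiliary points in the cell of $x$, such that
$$D_x:=\E\hat D_x\in[c,C],\qquad\E\hat D_x^4\le C,$$
$$\E\hat P_x(t)=\frac nmD_x\{F(u,v+t)-F(u,v)+O(\delta)\},\qquad|t|\le3h,$$
$$\E\sup_{|t|\le3h}\hat P_x(t)^2\le C\frac nm,\qquad
\E\sup_{|t|\le3h}\hat P_x(t)^4\le C\frac nm\delta^{-2}.$$
\end{lem}

\begin{proof}
Let $B_0$ be the cell of $x$, and let $B_0\supset\dots\supset B_J\ni x$ be
obtained by repeated halving of all sides. Let ${\bf e}_j$ be a rescaled copy
of a fixed basis of the polynomials of degree at most $\lfloor\beta\rfloor$,
orthonormal for the uniform law on $B_j$. Put
$$\Gamma_j=\frac1{|B_j|}\int_{B_j}{\bf e}_j{\bf e}_j^T\mu,\qquad
b_j=\frac1{|B_j|}\int_{B_j}{\bf e}_jF\mu,$$
and let $D_j=\det\Gamma_j$, $P_j={\bf e}_j^T\Gamma_j^{-1}b_j$. The spectrum of
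$\Gamma_j$ lies in $[\mi,\ma]$.

For a function $q$ write $\nabla_tq=q(u,v+t)-q(u,v)$. The map $F\mapsto P_j$
reproduces polynomials. So $P_j$ differs from the Taylor polynomial of $F$ at
$x$ by a polynomial with coefficients $O(\ell_j^\beta)$ in the basis
${\bf e}_j$. Since $h\le C\ell_j$,
\begin{equation}\label{incr}
|\nabla_t(P_j-F)|\le Ch\ell_j^s,\qquad|t|\le3h.
\end{equation}
For $1\le j\le J$ put $r_j=jd\log2$ and
$$M_j=\big\lceil\tau^{-1}\big(\Theta-\tfrac12C_1\log\Delta-sr_j/d\big)\big\rceil.$$
Then $1\le M_j\le C\sqrt\Delta$. Define
$$V_0=D_0P_0,\qquad
V_j=D_0\,R_{M_j}(\Gamma_j,\Gamma_{j-1})\,D_jD_{j-1}(P_j-P_{j-1}).$$
By telescoping, Lemma \ref{recip} and \eqref{incr},
$$\Big|\sum_{j=0}^J\nabla_tV_j-D_0\nabla_tF\Big|
\le Ch\ell_J^s+Ch\ell_0^s\sum_{j=1}^J(M_j+1)^Ce^{-\tau M_j-sr_j/d}.$$
If $J\ge1$, the last sum is at most $C\Delta^{C+C_1/2}e^{-\Theta}\le C/G$ for
large $C_1$. So the right side is $O(\delta)$ in all cases.

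By Cramer's rule, each coefficient of $V_j$ in the basis ${\bf e}_j$ is a
polynomial in the entries of the $\Gamma_i$ and $b_i$, $i\le j$. Its degree is
at most $k_j=M_j+O(1)$, where $M_0=0$. Its coefficients have absolute sum at
most $C^{k_j}$, and each monomial contains exactly one entry of a vector $b_i$.

To estimate such a polynomial, split the auxiliary process into $k_j$ parts by
independent uniform marks. In each monomial use a different part for each
factor. Replace $\Gamma_i$ by the sum of ${\bf e}_i{\bf e}_i^T$ over the points
of that part in $B_i$, multiplied by $k_j/(m|B_i|)$. Replace $b_i$ by the
analogous sum of $Z{\bf e}_i$. The resulting $\hat V_j$ has mean $(n/m)V_j$.

A Poisson variable $N$ with bounded mean satisfies $\E N^4\le C\E N$. For
$q\in\{2,4\}$, each estimated factor therefore has $q$-th moment at most
$C(k_je^{r_j})^{q-1}$, with an additional factor $n/m$ for the entry of $b_i$.
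Consequently
\begin{equation}\label{mom}
\E\sup_{|t|\le3h}|\nabla_t\hat V_j|^q\le
C\frac nm\Big(\frac h{\ell_j}\Big)^q(Ck_je^{r_j})^{k_j(q-1)}.
\end{equation}
For $j=0$ this is $O(n/m)$. For $j\ge1$, the inequality $4ab\le(a+b)^2$ gives
\begin{align*}
k_j\log(Ck_je^{r_j})\le k_j(r_j+\log\Delta)
&\le\frac d{4\tau s}\Big\{\tau k_j+\frac sd(r_j+\log\Delta)\Big\}^2\\
&\le\frac d{4\tau s}(\Theta-\log\Delta)^2\le\Delta-c\sqrt\Delta\log\Delta.
\end{align*}
Put $\Xi=\{\ell_J/(Jh)\}^2$. By \eqref{ids}, $\log\Xi\ge\Delta-C\sqrt\Delta$.
Hence $(Ck_je^{r_j})^{k_j}\le\Xi$, and the $q$-th root of \eqref{mom} is at
most $CJ^{-1}(n/m)^{1/q}\Xi^{1/2-1/q}$. Also $\Xi\le\delta^{-2}$. By
Minkowski's inequality, $\hat P_x(t)=\sum_j\nabla_t\hat V_j$ has the required
moments. Finally, let $\hat D_x$ be the estimator of the polynomial $D_0$
obtained by the same splitting. Its degree is bounded, and so is its fourth
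moment.
\end{proof}

{\it Step 3: the statistics.} Sums below run over the main points in the column
over $Q$. If $\|g-g'\|>h$, put
$$T_Q(g,g')=\frac1n\sum_iZ_i\big(\one_{\{v_i<g(u_i)\}}-\one_{\{v_i<g'(u_i)\}}\big).$$
For the other pairs, fix an ordering of $\cG_Q$ and a maximal $h$-separated
subset of it. Let $\bar g$ be a fixed element of this subset within distance
$h$ of the earlier of $g,g'$, and put
$$T_Q(g,g')=\frac1{nh}\sum_{i:\,|v_i-\bar g(u_i)|\le h}\
\int_{g'(u_i)}^{g(u_i)}\big\{Z_i\hat D_{X_i}+\hat P_{X_i}(v-v_i)\big\}\,dv.$$
Here $|v-v_i|\le3h$. Both statistics are antisymmetric. Since
$\E(Z_i|X_i)=(n/m)F(X_i)$, Lemma \ref{transport} shows that in both cases
$$\E T_Q(g,g^\circ)=\int_Q\int_{g^\circ(u)}^{g(u)}F\,w\,dv\,du
+O(\delta|Q|\,\|g-g^\circ\|)$$
with a weight $c\le w\le C$. In the first case $w=\mu$. In the second case
$w(u)=h^{-1}\int_{|v-\bar g(u)|\le h}D_{(u,v)}\mu(u,v)\,dv$. Between the graphs
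of $g^*$ and $g^\circ$ we have $|F|\le C\delta$. Together with (iii), this gives
\begin{equation}\label{mean}
\E T_Q(g,g^\circ)\ge cL_Q(g)-C\delta|Q|(\|g-g^\circ\|+\delta).
\end{equation}

{\it Step 4: fluctuations.} First let $r/2<\|g-g^\circ\|\le r$, where $r=2^jh$
and $j\ge1$. Only labeled points with $|v-g^\circ(u)|\le r$ contribute. Their
number $N$ is Poisson with mean $\asymp nr|Q|\asymp2^j\delta^{-2}$, and given
$N$ they are i.i.d. For a uniformly bounded VC class, the supremum of the
centered sums of $N$ i.i.d. terms has $L_4$ norm at most $C\sqrt N$ [van der
Vaart and Wellner (1996), Theorem 2.14.1]. Adding the fluctuation of $N$, we
find that the supremum of $|T_Q-\E T_Q|(g,g^\circ)$ over these $g$ has $L_4$
norm at most
$$Cn^{-1}\sqrt{nr|Q|}\le C2^{-j/2}r\delta|Q|.$$
After division by $r\delta|Q|$ these bounds are summable in $j$.

Now let $\|g-g^\circ\|\le h$. Only a bounded number of polynomials $\bar g$
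occur, and we fix one. Write $g=\bar g+hy$ and $g^\circ=\bar g+hy^\circ$, with
$\|y\|,\|y^\circ\|\le2$. Then $T_Q(g,g^\circ)=h\{\Phi(y)-\Phi(y^\circ)\}$, where
$$\Phi(y)=\frac1{nh}\sum_{i:\,|v_i-\bar g(u_i)|\le h}\int_0^{y(u_i)}
\big\{Z_i\hat D_{X_i}+\hat P_{X_i}(\bar g(u_i)+ht-v_i)\big\}\,dt.$$
This is a polynomial of bounded degree in the rescaled coefficients of $y$.
Each of its coefficients has the form $(nh)^{-1}\sum_BW_B$, with independent
terms indexed by the cells. Moreover, $|W_B|$ is at most $C$ times the sum of
$|Z_i\hat D_{X_i}|+\sup_{|t|\le3h}|\hat P_{X_i}(t)|$ over the main points in
the part $B'$ of $B$ that lies in the strip. The number of these points is
Poisson with mean at most $Cm|B'|\le C$. By Lemma \ref{transport},
$$\E W_B^2\le Cn|B'|,\qquad\E W_B^4\le C\delta^{-2}n|B'|.$$
Since $\sum_Bn|B'|\asymp\delta^{-2}$, the fourth central moment of $\sum_BW_B$
is $O(\delta^{-4})$. The coefficients of $\Phi-\E\Phi$ thus have $L_4$ norm at
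most $C/(\delta nh)\le C\delta|Q|$. The same bound follows for the supremum of
$|T_Q-\E T_Q|(g,g^\circ)/(\|g-g^\circ\|+\delta)$.

These two estimates and \eqref{mean} prove \eqref{test}. Theorem \ref{tests}
completes the proof. \qed

\subsection{Proof of Theorem \ref{lower}}\label{pflow}

{\it Step 1: reduction to one column.} Let $\delta$ be small, put
$H=\delta^{1/\beta}$, and take the cubes $Q$ of Section 3. Let $\varphi_Q$ be a
fixed nonzero smooth bump with values in $[0,1]$, rescaled so that it is
supported in the concentric half of $Q$. If $\gamma=\infty$, take
$\varphi_Q=1$. Put $g_Q=c_1\delta\varphi_Q$ with a small $c_1\le1/2$. Let
$\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[-H/2,H/2]$
and to 0 outside $[-H,H]$, whose $i$-th derivative is $O(H^{-i})$. On the
column over $Q$ define
\begin{equation}\label{Fth}
F_\theta(x)=c_0\{v-\theta\chi(v)g_Q(u)\}\{1+A(x)\},\qquad|\theta|\le1,
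\end{equation}
where $c_0\le1/2$ is small and $|A|\le1/2$. Then $|F_\theta|\le1/2$. The
function $F_\theta$ has the sign of $v-\theta g_Q(u)$, and
$|F_\theta|\ge c_0|v-\theta g_Q(u)|/6$.

Take $\theta=\sigma_Q\in\{-1,1\}$ in the column over $Q$. Condition (iii) holds
for small $c_1$, and (iv) holds if $C_0\ge24\ma/c_0$. To check (ii) we use the
following fact. A smooth function whose derivatives of orders
$i\le\lfloor\beta\rfloor+1$ are $O(a^{\beta-i})$, for some $a\le1$, has bounded
$\beta$-H\"older norm. This applies to $\chi g_Q$ with $a=H$, since
$\gamma>\beta$.

We work with a Poisson process of intensity $\bar m\mu$, where
$\bar m=4n+4m$, whose points are labeled with probability $4n/\bar m$. The
function $\mu$ need only have total mass at least $1/2$. Except with
probability $Ce^{-cn}$, the process provides the original samples for the
normalized density.

Suppose that each column has two priors $\Pi_{-1},\Pi_1$ on $(\mu,A)$ with the
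following properties. Every combination across columns gives, after
normalization, a law in $\cP$. The two mixture laws of the data in a column,
with $\theta=-1$ and $\theta=1$ respectively, are at total variation distance
at most $1/2$. Then
\begin{equation}\label{ass}
\cR_{n,m}\ge c\delta^2-Ce^{-cn}.
\end{equation}
This is Assouad's argument. Draw the signs $\sigma_Q$ uniformly and use the
priors independently, so that the other columns carry no information on
$\sigma_Q$. On $\{|v|<g_Q(u)/2\}$ the Bayes label changes with $\sigma_Q$ and
$|F|\ge cg_Q(u)$. Each column thus contributes at least $c\delta^2|Q|$.

The score of $\theta$ for fixed $(\mu,A)$ is
\begin{equation}\label{score}
-\sum_i\zeta_iS(X_i),\qquad\zeta_i=\frac{Z_i}{1+Z_iF_\theta(X_i)},\qquad
S=c_0\chi g_Q(1+A).
\end{equation}
Given the locations, the $\zeta_i$ are independent, centered and bounded by 2.
They vanish at unlabeled points.

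\medskip
{\it Step 2: known density.} Take $\mu=1$, $A=0$ and
$\delta=n^{-\beta/(p\beta+1)}$. Only labeled points matter. The score has
variance at most $Cc_1^2n\delta^2H|Q|\le Cc_1^2$. Integration over $\theta$
bounds the total variation distance by $Cc_1\le1/2$. So \eqref{ass} holds, even
for $m=\infty$. This proves the theorem for $\Lambda\le\Lambda_0$.

\medskip
{\it Step 3: parameters for $\Lambda>\Lambda_0$.} Now $n\le m<m_*$, so
$d>2\beta+1$ and $s/d<1/2$. Define $\delta,h$ by \eqref{bal} with
$G=e^\Theta\Delta^{C_1}$. By \eqref{ids} it suffices to obtain \eqref{ass}. Put
$$h_0=\frac h{\Delta^2},\qquad r=\sqrt{\frac{\tau d\Delta}s},\qquad
\lambda=e^{-r},\qquad\ell\asymp\Big(\frac\lambda m\Big)^{1/d},\qquad
M=\Big\lceil\frac\Delta r+\log\Delta\Big\rceil.$$
We have $sr/d=\tau\Delta/r=\Theta/2$ and, for large $\Lambda_0$,
$\log G\le C\sqrt\Delta$. From \eqref{bal} and \eqref{ids} we get
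$\delta\le h_0\le h\le m^{-1/d}$, $H\le\ell$, and
\begin{equation}\label{par}
\frac{h_0\ell^s}\delta\asymp e^{\Theta/2}\Delta^{C_1-2},\qquad
e^{\tau M}\le Ce^{\Theta/2}\Delta^\tau,\qquad
\ell^{2\beta}(C\lambda)^{M-1}\le\delta^2.
\end{equation}
The last inequality holds for any fixed $C$ when $\Lambda_0$ is large. Indeed,
$\log(\ell^{2\beta}/\delta^2)\le\Delta+O(\sqrt\Delta)$, whereas
$(M-1)(r-\log C)\ge\Delta+c\sqrt\Delta\log\Delta$.

Tile $Q$ by cubes of side $\ell$ and keep those that meet the support of
$\varphi_Q$. The {\it patch} $U$ of a tile is the concentric cube of side
$3\ell$ times $[-2\ell,2\ell]$. If $\gamma<\infty$, patches lie in the
interior of $Q$ in the $u$ variable, because
$|Q|\asymp\delta^{-2}/(nh)\ge c\delta^{-2}\ell^{d-1}$. If $\gamma=\infty$, all
sets are intersected with $\cX$. Two patches are adjacent if they meet. This
graph has bounded degrees.

For $j\ge0$ with $2^jh_0<H$, define the {\it layer}
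$$E_{U,j}=\{u\text{ in the tile of }U,\ \ 2^jh_0<|v|\le\min(2^{j+1}h_0,H)\}.$$
Put $E_U=\bigcup_jE_{U,j}$, $\ell_j=2^{-[j/d]}\ell$ and $k_j=[j/r]$, where
$[\cdot]$ is the usual integer part. Since $2^j\le H/h_0\le(\ell/H)^s$, we have
$\ell_j\ge H$. Since $2^j\le m^{-1/d}/h_0\le\Delta^2e^{\Delta/2}$, we have
$j\le3\Delta/4$ and $k_j+1\le M$.

For each $j$, divide the tile into small cubes of side $\ell_j$. The {\it box}
of a small cube is the open concentric cube of side $3\ell_j$ times
$(-2\ell_j,2\ell_j)$. Boxes lie in $U$. Color the small cubes with $3^{d-1}$
colors so that boxes of one color are disjoint. Each box carries a smooth bump
with values in $[0,1]$ and $i$-th derivatives $O(\ell_j^{-i})$, equal to 1 on
the small cube times $[-\ell_j,\ell_j]$. For a set $I$ of small cubes of one
color, let $\phi_I$ be the sum of their bumps.

\medskip
{\it Step 4: states and updates.} A state consists of a function $\mu$ on the
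column and a function $A_U$ for each patch. We require that
$\mi+1/M\le\mu\le\ma-1/M$, that $\mu=1$ outside the patches, and that $A_U$ lie
in the convex hull of 0 and the functions $\pm\ell_j^s\phi_I$ of that patch.
Put $A=\sum_UA_U$.

All states give laws in $\cP$. The total mass of $\mu$ over $\cX$ is
$1+O(\ell)$, and $M\ell$ is as small as we wish, so the normalized density
satisfies (i). We have $|A|\le C\ell^s\le1/2$. The fact stated in Step 1
applies to $v\ell_j^s\phi_I$ with $a=\ell_j$, and to $\chi g_Q\ell_j^s\phi_I$
with $a=H$. Convexity and the bounded overlap of the patches then give (ii) for
small $c_0$.

A letter of $U$ consists of an index $j$, a color, a set $I$ of that color, a
sign $\epsilon$ and four numbers $y_0,y_1,y_2,t$. It acts by
\begin{equation}\label{upd}
\mu\mapsto y_0+y_1\mu W_1+y_2\mu W_2\ \text{ on }U,\qquad
A_U\mapsto(1-t)A_U+t\epsilon\ell_j^s\phi_I.
\end{equation}
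Here
$$W_1(x)=\frac{2^jh_0}\delta\,\frac{S(x)}{c_0v}\,
\one_{\{x\in E_{U,j},\ u\text{ in a cube of }I\}}$$
is computed from the state before the update, and $|W_1|\le1$. The function
$W_2$ equals 0 on the boxes of $I$, 2 on the other boxes of the same color, and
1 elsewhere. The maps do not depend on $\theta$, and they commute for disjoint
patches.

For each $j$ and each color, the weights are given by the following product
measure. The set $I$ is uniform among all subsets of that color. The sign
$\epsilon$ has weight $\epsilon/2$. The numbers $y_0,y_1,y_2,t$ follow the
measures $\pi_0,\pi_1,\pi_{2,k_j},\pi_3$ of Lemma \ref{quad}. The product is
multiplied by
$$a_j=\frac{2\delta}{2^jh_0\ell_j^s}.$$
Let $\nu_j$ be the sum over colors and $\nu=\sum_j\nu_j$. The total mass of
$\nu$ is zero. The intervals in Lemma \ref{quad} ensure that \eqref{upd} maps
states to states. Fix $\vartheta\in(1/2,1-s/d)$. By \eqref{par}, for $C_1$ and
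then $\Lambda_0$ large,
\begin{equation}\label{tv}
\|\nu_j\|_{TV}\le C\Delta^{C-C_1}\,2^{-j(1-s/d)}(CM^3)^{j/r}
\le\Delta^{-1}2^{-\vartheta j}.
\end{equation}
So Lemma \ref{flow} provides priors $\Pi_\theta$.

\medskip
{\it Step 5: the derivative of the mixture.} Fix $\theta$ and a state. Let
$X_1,\dots,X_N$ be the points in $U$. Up to a factor free of the state, their
likelihood is
$$\cL=e^{-\bar m\int_U\mu}\prod_{i=1}^N\mu(X_i)\{1+Z_iF_\theta(X_i)\}.$$
Write $\cL_\omega$ for its value after the update $\omega$. Define
$$R_U=\sum_{\omega\in\Omega_U}\nu(\omega)\frac{\cL_\omega}\cL
-\sum_{X_i\in E_U}\zeta_iS(X_i),$$
and let $R_0$ be the part of \eqref{score} that comes from the points of the
column with $|v|\le h_0$. By Lemma \ref{flow}, the $\theta$-derivative of the
mixture density is the $\Pi_\theta$-average of the likelihood of the column
times $R_0+\sum_UR_U$. The total variation distance between the two end
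mixtures is therefore at most
\begin{equation}\label{goal}
\sup_{\theta,\ \rm state}\E\Big|R_0+\sum_UR_U\Big|.
\end{equation}
All these variables are centered, and $R_U,R_{U'}$ are independent for disjoint
patches. Also $\E R_0^2\le Cn\delta^2h_0|Q|$. We will prove
\begin{equation}\label{loc}
\E R_U^2\le C\Delta\,n\delta^2h_0\ell^{d-1}.
\end{equation}
There are at most $|Q|/\ell^{d-1}$ patches. So \eqref{goal} is at most
$C(\Delta n\delta^2h_0|Q|)^{1/2}\le C\Delta^{-1/2}\le1/2$, and the theorem
follows from \eqref{loc}.

Write $\cL_\omega=\Psi(y_0,y_1,y_2)\,\Upsilon(t,\epsilon)$, where $\Upsilon$ is
the product of the label factors. Expanding the exponential writes $\Psi$ as a
sum of homogeneous polynomials of degrees $N,N+1,\dots$. Split it as
$\Psi^{\le M}+\Psi^{>M}$ according to the degree.

\medskip
{\it Step 6: the terms of low degree cancel the score.} If $\Psi^{\le M}\ne0$,
then $N\le M$ and $\Upsilon$ has degree at most $M$ in $t$. Lemma \ref{quad}
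then applies exactly to $\Psi^{\le M}\Upsilon$. It extracts the coefficients of
$y_0^0y_1y_2^kt$ for $k\le k_j$. Since $k_j+1\le M$, these are also the
coefficients of $\Psi\Upsilon$; when $N>M$ both are zero.

We compute them. First,
$$\sum_{\epsilon=\pm1}\frac\epsilon2\,\partial_t\Upsilon(0,\epsilon)
=\Upsilon(0,1)\sum_i\zeta_i\,c_0\{v_i-\theta\chi(v_i)g_Q(u_i)\}\,\ell_j^s\phi_I(X_i).$$
Next, if $\phi_I(X_i)\ne0$ then $W_2(X_i)=0$, and hence
$$\partial_{y_1}\Psi(0,0,y_2)=(\mu W_1)(X_i)\;y_2^{N-1}
e^{-y_2\bar m\int_U\mu W_2}\prod_{l\ne i}(\mu W_2)(X_l).$$
Let $\exp_k$ be the Taylor polynomial of $\exp$ of degree $k$, with $\exp_k=0$
for $k<0$. A point of $E_U$ belongs to one layer $j$ and lies over one small
cube of level $j$. For the color of this cube, the set $I$ contains it with
probability $1/2$. By the definitions of $a_j$ and $W_1$, the contribution of
$\Psi^{\le M}$ to $\sum_\omega\nu(\omega)\cL_\omega/\cL$ equals
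$$\sum_{X_i\in E_U}\zeta_iS(X_i)
\Big(1-\frac{\theta\chi(v_i)g_Q(u_i)}{v_i}\Big)w_i,$$
where
$$w_i=e^{\bar m\int_U\mu}\ \E_I\Big[\exp_{k_j+1-N}
\Big(-\bar m\int_U\mu W_2\Big)\prod_{l\ne i}W_2(X_l)\Big]$$
and $\E_I$ averages over the sets $I$ that contain the small cube of $X_i$.

We show that $w_i$ is close to 1. By the Mecke formula we may fix
$X_i\in E_{U,j}$ and treat the other $N'=N-1$ points as a Poisson process of
intensity $\bar m\mu$ on $U$. Its total mass is $\asymp\lambda$. Let $w_i'$ be
defined like $w_i$, with the full exponential. It is the likelihood ratio of a
mixture of Poisson processes of intensities $\bar m\mu W_2$, so $\E w_i'=1$.

Write $\lambda_B=\bar m\int_B\mu\le C2^{-j}\lambda$ for the boxes $B$ of the
given color, and let $B_i$ be the box of the small cube of $X_i$. With two
independent copies $I,I'$,
$$\E w_i'^2=\E_{I,I'}\exp\Big(\bar m\int_U\mu(W_2-1)(W_2'-1)\Big)
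=e^{\lambda_{B_i}}\prod_{B\ne B_i}\cosh\lambda_B\le1+C2^{-j},$$
because $\sum_B\lambda_B\le C\lambda$. Moreover,
$|w_i-w_i'|\le C2^{N'}(C\lambda)^{(k_j+1-N')_+}$. Since
$\mathbb P(N'=k)\le(C\lambda)^k/k!$ and $k_j+1\ge j/r$, this gives
$$\E(w_i-w_i')^2\le C(C\lambda)^{k_j+1}\le C2^{-j}.$$
Finally, $|g_Q(u_i)/v_i|\le\delta/(2^jh_0)\le2^{-j}$.

After subtracting $\sum_{X_i\in E_U}\zeta_iS(X_i)$, the coefficient of
$\zeta_i$ thus has mean square at most $C\delta^22^{-j}$ on layer $j$. These
coefficients depend only on the locations, so the terms are orthogonal. The
second moment of this part of $R_U$ is at most
$$C\sum_jn|E_{U,j}|\,\delta^22^{-j}\le C\Delta\,n\delta^2h_0\ell^{d-1}.$$

{\it Step 7: the terms of high degree.} Let $N_{\rm lab}$ be the number of
labeled points in $U$ and $N_j$ the number of points in $E_{U,j}$. Put
$p_j=\bar m|E_{U,j}|\le C\lambda$. The weights are odd in $y_1$ and in
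$\epsilon$, so only the corresponding odd parts of $\Psi^{>M}$ and $\Upsilon$
contribute.

The odd part of $\Upsilon$ is at most $C^{N+1}N_{\rm lab}\ell^\beta$ in
absolute value, since $\epsilon$ changes $F_\theta$ by $O(\ell^\beta)$. The
function $\Psi^{>M}$ is the product of the $N$ updated densities and of the
Taylor remainder $\exp-\exp_{M-N}$, evaluated at a point of size $O(\lambda)$.
The variable $y_1$ enters at most $N_j$ of the densities, and it enters that
point with a coefficient $O(p_j)$. Thus
$$|\partial_{y_1}\Psi^{>M}|\le C^{N+1}(N_j+p_j)(C\lambda)^{(M-N)_+}.$$
Since $\cL\ge c^{N+1}$, the contribution $R_{U,j}$ of these terms under $\nu_j$
satisfies
$$|R_{U,j}|\le\|\nu_j\|_{TV}\,C^{N+1}\ell^\beta
N_{\rm lab}(N_j+p_j)(C\lambda)^{(M-N)_+}.$$
Given $N=k$, each point is labeled with probability $O(n/m)$. Independently, it
falls in $E_{U,j}$ with probability $O(p_j/\lambda)$. Therefore
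$$\E\big[N_{\rm lab}^2(N_j+p_j)^2\,\big|\,N=k\big]
\le Ck^4\,\frac nm\,\frac{p_j}\lambda\le Ck^4\,\frac{n|E_{U,j}|}\lambda.$$
Summing against $\mathbb P(N=k)\le(C\lambda)^k/k!$ and using \eqref{par}, we get
$$\E R_{U,j}^2\le C\|\nu_j\|_{TV}^2\,n|E_{U,j}|\,\ell^{2\beta}(C\lambda)^{M-1}
\le C\|\nu_j\|_{TV}^2\,2^j\,n\delta^2h_0\ell^{d-1}.$$
By \eqref{tv} and $\vartheta>1/2$, the series $\sum_j2^{j/2}\|\nu_j\|_{TV}$ is
bounded. Minkowski's inequality and Step 6 now give \eqref{loc}. \qed

\end{document}
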